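\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\CU}{\mathcal{C}_U}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\emp}{\delta_\emptyset}

\title{Monotonicity and global attraction of FCFS mean field models\\
whose job sizes have a concave renewal function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global attraction of a mean field model is often proved with an order on the
state space that the dynamics preserve. For first-come-first-served (FCFS)
servers and policies that observe only queue lengths, such orders are known
when the job sizes have a decreasing hazard rate. We ask for which job size
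distributions such an order exists at all.

We show that an order preserved by all cooperative policies, with the empty
system at the bottom and compatible with queue lengths, exists if and only if
the renewal function of the job size distribution is concave. This is strictly
weaker than a decreasing hazard rate. For every such distribution with finite
mean, we prove that the mean field models of power-of-$d$ load balancing, batch
sampling and work stealing have a unique fixed point that attracts every
initial state in total variation, provided that the buffers are finite or the
load is below one. The stationary measures of the finite systems, when they
exist, converge to products of this fixed point.
\end{abstract}

\section{Introduction}

The fixed point of a mean field model is used to approximate the stationary
behavior of a system with many servers. The main step in justifying this is to
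show that the fixed point is a global attractor. For power-of-$d$ load
balancing, or JSQ($d$), with exponential job sizes \cite{mitz,vdk}, this can be
done by monotonicity: two ordered initial states remain ordered forever.

With other job sizes an FCFS server has memory, and a suitable order is harder
to find. Bramson, Lu and Prabhakar \cite{blp} ordered servers by queue length
and attained service. They proved that the queues of a stationary JSQ($d$)
system are asymptotically independent at every load below one if the job sizes
have a decreasing hazard rate (DHR). Stolyar \cite{stolyar} used the same
hypothesis for pull-based dispatching. Van Houdt \cite{vh} considered the class
$\mathcal{C}_0$ of Coxian distributions with decreasing completion rates, which
lies between the hyperexponential and the DHR distributions. He found an order
that yields global attraction for a family of ODE models, including work
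stealing and batch sampling.

Outside the DHR class, Liu, Gong and Ying \cite{lgy} give a Coxian example in
which monotonicity fails. Agarwal and Ramanan \cite{ar} show that the
hydrodynamic limit of JSQ($d$) \cite{aghajani} has a fixed point for general
job sizes, which is unique for $d=2$. They leave its attraction open, and they
recall that the method of \cite{blp} was expected to be hard to extend beyond
DHR.

The order in \cite{vh} is not visible in the natural representation of a
hyperexponential distribution. It appears only after passing to a Coxian
representation. So the failure of one order in one representation proves
little, and this raises the question studied here: \emph{for which job size
distributions is there a preserved order in some representation?}

Our answer is that the renewal function must be concave, and that this
suffices (Theorem~\ref{th:mono}). Brown \cite{brown80} proved that DHR implies
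a concave renewal function. He conjectured the converse \cite{brown81}, which
Yu \cite{yu} disproved. The monotonicity method therefore extends beyond DHR,
and Theorem~\ref{th:mono} says exactly how far. To get there we order
distributions rather than individual servers, since orders on pairs of queue
length and attained service cannot go beyond DHR
(Proposition~\ref{prop:barrier}).

We then prove global attraction for all job size distributions with finite mean
and concave renewal function (Theorem~\ref{th:global}), and convergence of the
stationary measures whenever these exist (Corollary~\ref{cor:stat}). For
JSQ($d$) this extends the asymptotic independence result of \cite{blp} to a
strictly larger class. For work stealing and batch sampling the results are,
to our knowledge, new already for DHR distributions such as the Pareto. In
contrast with \cite{vh}, the fixed point is shown to exist also for infinite
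buffers, and the initial queue length need not have a finite mean. On the other
hand, our policies may not inspect the service phase, which the general form in
\cite{vh} allows.

Several ideas are borrowed. For a buffer of size one and a constant arrival
rate, our key inequality is the positivity of a scalar Volterra resolvent,
which belongs to the theory of completely positive kernels of Cl\'ement and
Nohel \cite{cn}. Renewal equations were used for the long-time behavior of
many-server fluid models with DHR service in \cite{akkr}. Comparing with the
system started empty and exploiting the known utilization follows \cite{blp},
and treating the feedback as an external input is standard for monotone
systems \cite{as}.

Section~\ref{sec:class} discusses the class of job size distributions.
Sections~\ref{sec:model} and~\ref{sec:examples} describe the models and three
examples. The order and the characterization are in Section~\ref{sec:order}.
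Section~\ref{sec:global} states the attraction results, whose assumptions are
checked in Section~\ref{sec:examples2}. The two theorems are proved in
Sections~\ref{sec:proof1} and~\ref{sec:proof2}, and Section~\ref{sec:concl}
concludes.

\section{Concave renewal functions}\label{sec:class}

Job sizes are independent copies of a random variable $X>0$ with cdf $F$. We
write $\bar F=1-F$ and choose the time unit such that $E[X]=1$. The renewal
function is $U(t)=\sum_{n\ge1}F^{*n}(t)$.

\begin{defin}
The class $\CU$ consists of the distributions for which $U$ is concave on
$[0,\infty)$.
\end{defin}

If $F\in\CU$, then $U(t)=\int_0^tu(y)dy$ for a non-increasing function $u$,
which may be unbounded near zero. As $dF\le dU$, the distribution $F$ has a
density $f$. By \cite{vh} and \cite{brown80},
\[
\mathcal{C}_0\subset\{\text{DHR distributions}\}\subset\CU .
\]
No distribution with $F(t)=o(t)$ as $t\to0$ belongs to $\CU$, because
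$U\le F/\bar F$. This excludes the lognormal distributions and the Erlang
distributions of order at least two.

Yu's examples \cite{yu} show that the second inclusion is strict. We give two
further examples, without normalizing the mean. The first is the Coxian
distribution with phase rates $9,9,3$ and continuation probabilities $2/9$ and
$8/9$. Its completion rates are $7,1,3$. The Laplace transform of $\bar F$ is
$(s+7)^2/((s+3)(s+9)^2)$, from which one finds
\[
\bar F(t)=\tfrac49e^{-3t}+\left(\tfrac59-\tfrac23t\right)e^{-9t},
\qquad u'(t)=-(12+16t)e^{-7t}.
\]
Thus $U$ is concave. However, $f(t)-3\bar F(t)=4(1-t)e^{-9t}$, so for $t>1$ the
hazard rate lies below its limit $3$. Three phases therefore suffice to leave
the DHR class. The second example shows that on an interval the hazard rate can
have any smooth positive shape.

\begin{prop}\label{prop:shape}
Let $\psi$ be positive and continuously differentiable on $[1,2]$. For all
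small $\epsilon>0$, the distribution with hazard rate $1$ on $[0,1)$,
$\epsilon\psi$ on $[1,2)$ and $\epsilon\min\psi$ on $[2,\infty)$ has a concave
renewal function.
\end{prop}
\begin{proof}
This is shown in Appendix~\ref{app:shape}.
\end{proof}

\section{The form of the model}\label{sec:model}

A server holds at most $B\in\{1,2,\ldots,\infty\}$ jobs and serves them in FCFS
order. The size of a job is drawn when its service starts. The
\emph{configuration} of a server is either $\emptyset$ or a triple
$(\ell,a,b)$, where $\ell\ge1$ is the number of jobs, and $a\ge0$ and $b>0$ are
the age and the remaining size of the job in service. We write $Q(t)$ for the
number of jobs at time $t$.

A \emph{state} is a probability measure $x$ on configurations, and
$\|x-\tilde x\|=\sup_A|x(A)-\tilde x(A)|$. The \emph{tail vector} of $x$ has
entries $h_\ell=x(Q\ge\ell)$. It belongs to the set $\HH$ of non-increasing
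$[0,1]$-valued sequences indexed by the integers $1\le\ell\le B$, which we
order componentwise. We put $h_0=1$ and $h_\ell=0$ for $\ell>B$. An element of
$\HH$ is \emph{proper} if it is the tail vector of a state, that is, if
$h_\ell\to0$.

A \emph{rate vector} $\theta=(\lambda_\ell,\gamma_\ell)_\ell$ specifies that a
server with $\ell$ jobs gains a job at rate $\lambda_\ell\ge0$ and loses a
waiting job at rate $\gamma_\ell\ge0$. Here $\gamma_0=\gamma_1=0$, and
$\lambda_B=0$ if $B<\infty$. We write $\theta\le\tilde\theta$ if
$\lambda_\ell\le\tilde\lambda_\ell$ and $\gamma_\ell\ge\tilde\gamma_\ell$ for
all $\ell$. The supremum norm is denoted by $|\cdot|$. A \emph{schedule} is a
bounded measurable function $\theta(t)$ whose values are rate vectors. A
\emph{flow} $x(t)$ is the family of laws of a server that is run under a
schedule. Its tail vectors are denoted by $h(t)$.

If all rates are at most $C$, we construct the server from a Poisson
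\emph{clock} of rate $2C$ whose rings carry independent marks $\xi$, uniform on
$[0,2C]$. At a ring at time $t$, a server with $\ell$ jobs gains a job if
$\xi<\lambda_\ell(t)$ and loses one if $\xi>2C-\gamma_\ell(t)$. Running two
servers with the same clock and the same job sizes gives
\begin{equation}\label{eq:lip}
\|x(t)-\tilde x(t)\|\le\|x(0)-\tilde x(0)\|
+2\int_0^t|\theta(s)-\tilde\theta(s)|\,ds .
\end{equation}
A ring never moves two such servers in opposite directions. So if they start
with the same job in service, with $Q(0)\le\tilde Q(0)$ and with
$\theta\le\tilde\theta$, then $Q\le\tilde Q$ \emph{until the first server
empties}. After that moment they serve jobs of different ages, which is why
monotonicity can fail.

\begin{defin}
A model is a bounded map $\Theta(h)=(\lambda_\ell(h),\gamma_\ell(h))_\ell$ from
$\HH$ to rate vectors such that
$|\Theta(h)-\Theta(\tilde h)|\le L|h-\tilde h|$ for some constant $L$, and each
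rate is continuous under pointwise convergence of $h$. The model is cooperative
if $h\le\tilde h$ implies $\Theta(h)\le\Theta(\tilde h)$. A trajectory is a
flow whose schedule is $\Theta(h(t))$, and a fixed point is a constant
trajectory.
\end{defin}

By \eqref{eq:lip} and Picard iteration, every initial state has a unique
trajectory.

If $F$ is Coxian, let $h_{\ell,i}(t)$ be the probability that the server has at
least $\ell$ jobs and that its service phase is at least $i$. These functions
solve the ODEs of \cite[Section~3]{vh} with
\[
f_{\ell,i}=\lambda_{\ell-1}(h)(h_{\ell-1,i}-h_{\ell,i})
-\gamma_\ell(h)(h_{\ell,i}-h_{\ell+1,i})\qquad(\ell>1\text{ or }i=1).
\]
Once the job initially in service has left, the law of the phase given the
queue length and the age depends only on the age. Hence convergence of $x(t)$
in total variation implies convergence of the solution of these ODEs. The same
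holds for any other phase-type representation.

\section{Examples}\label{sec:examples}

We use the three examples of \cite{vh}. Jobs that are sent to a full buffer are
lost.

\subsection{JSQ($d$)}
Jobs arrive at rate $\lambda$ per server. Each joins the shortest of $d$
randomly sampled queues, with ties broken at random. Then $\gamma_\ell=0$ and
\[
\lambda_\ell(h)=\lambda\sum_{i=0}^{d-1}h_\ell^{\,i}h_{\ell+1}^{\,d-1-i},
\qquad 0\le\ell<B .
\]

\subsection{Work stealing}
In the pull strategy of \cite{minnebo}, every server has its own arrivals at
rate $\lambda$. An idle server probes a random other server at rate $r$ and
takes a waiting job if there is one. Thus $\lambda_0(h)=\lambda+rh_2$,
$\lambda_\ell(h)=\lambda$ for $1\le\ell<B$, and $\gamma_\ell(h)=r(1-h_1)$ for
$\ell\ge2$.

\subsection{JSQ($K,d$)}
Under batch sampling \cite{ysk}, batches of $K\le d$ jobs arrive at rate
$\lambda$ per server. The $K$ shortest of $d$ sampled queues receive one job
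each. Put $\psi_K(y)=d\,P[\mathrm{Bin}(d-1,1-y)<K]$. Breaking ties with uniform
labels gives $\gamma_\ell=0$ and
\[
\lambda_\ell(h)=\lambda\int_0^1\psi_K\big(sh_\ell+(1-s)h_{\ell+1}\big)\,ds,
\qquad 0\le\ell<B .
\]

\section{State space and order}\label{sec:order}

Let $\Omega$ be the set of all states. For $\bar F(a)>0$, let $[\ell,a]$ be the
state with $\ell$ jobs, age $a$ and remaining size distributed as $X-a$ given
$X>a$. A state is \emph{regular} if it is a mixture of the empty state $\emp$
and states $[\ell,a]$.

The rates never depend on the remaining size. Given the history of the queue
length and the service completions, a job that started after time $0$ and has
age $a$ therefore has the size distribution of $X$ given $X>a$. Hence flows
preserve regularity, and for an arbitrary flow
\begin{equation}\label{eq:reg}
x(t)\ge(1-\epsilon_t)\,x'_t\qquad\text{with $x'_t$ regular and }\epsilon_t\to0 .
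\end{equation}
Here $\epsilon_t$ is the probability that the job in service at time $0$ is
still present at time $t$.

\begin{defin}[order $\preceq$]
For $x,\tilde x\in\Omega$ we write $x\preceq\tilde x$ if, under every common
schedule, the flows started in $x$ and $\tilde x$ satisfy
$h(t)\le\tilde h(t)$ for all $t\ge0$.
\end{defin}

This is a preorder that refers to no representation of $F$. It is defined by
homogeneous linear inequalities in $\tilde x-x$, and it is preserved under a
common schedule. What is not clear is whether it relates any useful pairs of
states. That depends on $F$.

\begin{theo}[Monotonicity]\label{th:mono}
For any job size distribution $F$ with finite mean, the following are
equivalent.
\begin{enumerate}
\item[(a)] $F\in\CU$.
\item[(b)] For every $B$, two flows with $x(0)\preceq\tilde x(0)$ and schedules
$\theta\le\tilde\theta$ satisfy $x(t)\preceq\tilde x(t)$ for all $t$.
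\item[(c)] For every $B$ there is a preorder on $\Omega$ that is preserved by
every cooperative model, in which $\emp$ lies below every regular state and
ordered states have ordered tail vectors.
\item[(d)] For some $d\ge1$, some $B<\infty$ and an unbounded set of arrival
rates $\lambda$, the function $h_B(t)$ is non-decreasing along the JSQ($d$)
trajectory started empty.
\item[(e)] In the work stealing model with $B=\infty$, for all
$\lambda\in(0,1)$, all $r>0$ and all regular initial states, giving each idle
server a new job at time $0$ does not decrease $h_1(t)$ for any $t$.
\end{enumerate}
When they hold, $\preceq$ is a preorder as in (c).
\end{theo}
\begin{proof}
The proof is given in Section~\ref{sec:proof1}.
\end{proof}

Statements (d) and (e) concern observable quantities only. If $F\notin\CU$, no
change of representation can therefore produce an order as in (c). By (e), the
obstruction is present already in a system without losses and with load below
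one.

We end this section by showing that the usual kind of order cannot cover $\CU$.

\begin{prop}\label{prop:barrier}
Let $\le$ be a closed partial order on $\emptyset$ and the pairs $(\ell,a)$
with $\bar F(a)>0$, such that $\emptyset\le(1,0)$ and the queue length is
non-decreasing. If every schedule preserves the induced stochastic order on
regular states, then $F$ is DHR.
\end{prop}
\begin{proof}
The stochastic order induced by a closed partial order on a Polish space is
equivalent to the existence of an ordered coupling, and it is closed under weak
limits \cite{kko}. Run $\emptyset\le(1,0)$ for a time $a$ with all rates zero.
This gives $\emptyset\le(1,a)$. Run this pair for a time $1/n$ with
$\lambda_0=n^2$ and all other rates zero. Letting $n\to\infty$ gives
$(1,0)\le(1,a)$.

Now set all rates to zero again. The larger server is busy whenever the smaller
one is. So $\bar F(s)>0$ implies $\bar F(a+s)>0$ and $(1,s)\le(1,a+s)$. Running
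this last pair for a time $t$ gives
$\bar F(s+t)/\bar F(s)\le\bar F(a+s+t)/\bar F(a+s)$, which is the DHR property.
\end{proof}

\section{Global attraction}\label{sec:global}

For proper $h$, the net rate at which a server receives jobs is
\[
\Lambda(h)=\sum_{\ell\ge0}\big(\lambda_\ell(h)-\gamma_\ell(h)\big)(h_\ell-h_{\ell+1}).
\]
We make three assumptions. The first lets us apply Theorem~\ref{th:mono}.

\begin{assump}\label{ass:coop}
The model is cooperative.
\end{assump}

The second says that congestion does not attract additional work.

\begin{assump}\label{ass:net}
The function $\Lambda$ is non-increasing on the proper elements of $\HH$.
\end{assump}

The third is a stability condition.

\begin{assump}\label{ass:load}
Either $B<\infty$ or $\Lambda(0)<1$.
\end{assump}

\begin{theo}[Global attraction]\label{th:global}
Let $F\in\CU$ have mean one and let
Assumptions~\ref{ass:coop}--\ref{ass:load} hold. Then the model has a unique
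fixed point $\pi\in\Omega$, and $\|x(t)-\pi\|\to0$ for every trajectory.
\end{theo}
\begin{proof}
The proof is given in Section~\ref{sec:proof2}.
\end{proof}

We next define finite systems. In the $N$-server system, events occur according
to a Poisson process of rate $\nu N$. Each event selects a uniformly random
ordered $d$-tuple of distinct servers. A randomized rule, which does not depend
on $N$ and sees only the $d$ queue lengths, decides for each of these servers
whether it gains a job, loses a waiting job or is left alone. We say that these
systems \emph{generate} $\Theta$ if for all proper $h$
\[
\lambda_\ell(h)=\nu\sum_{i=1}^d
P[\text{position $i$ gains a job}\mid\text{its length is }\ell],
\]
where the other $d-1$ lengths are independent with tail vector $h$, and
likewise for $\gamma_\ell(h)$ and losses.

\begin{corol}\label{cor:stat}
Under the assumptions of Theorem~\ref{th:global}, suppose that $\Theta$ is
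generated by $N$-server systems that have stationary measures. Let $\Pi^N_k$ be
the stationary joint law of $k$ servers. Then
$\|\Pi^N_k-\pi^{\otimes k}\|\to0$ as $N\to\infty$, for every $k$.
\end{corol}
\begin{proof}
This is shown in Appendix~\ref{app:stat}.
\end{proof}

No tightness or moment bound on the stationary measures is required.

\section{Examples revisited}\label{sec:examples2}

In the three examples each rate is a polynomial in at most two entries of $h$,
and only finitely many different polynomials occur. So they are models. Below
we read $h_B=0$ when $B=\infty$.

\subsection{JSQ($d$)}
The rates are non-decreasing in $h$, and $\Lambda(h)=\lambda(1-h_B^d)$. The
assumptions hold if $B<\infty$ or $\lambda<1$. The usual $N$-server systems
generate the model with $\nu=\lambda$. For $B=\infty$ and $\lambda<1$ they have
stationary measures for any job size distribution with mean one
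\cite{fc,bramson}. Their queues are therefore asymptotically independent for
every $F\in\CU$ and every $\lambda<1$.

\subsection{Work stealing}
The rate $\lambda_0$ is non-decreasing in $h$ and the rates $\gamma_\ell$ are
non-increasing. Transfers cancel in $\Lambda$, so $\Lambda(h)=\lambda(1-h_B)$.
The assumptions hold if $B<\infty$ or $\lambda<1$. The finite systems have
$d=2$ and $\nu=\lambda+r$. An event is an arrival at the first server with
probability $\lambda/\nu$, and otherwise an opportunity for that server to
probe the second.

\subsection{JSQ($K,d$)}
The function $\psi_K$ is non-negative and non-decreasing, and its integral over
$[0,1]$ is $K$. The model is thus cooperative, and
$\Lambda(h)=\lambda\int_{h_B}^1\psi_K(y)dy$. The assumptions hold if $B<\infty$
or $\lambda K<1$. The finite systems have $\nu=\lambda$.

\section{Proof of Theorem \ref{th:mono}}\label{sec:proof1}

The main step is to show that adding a job is an increase in the order
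$\preceq$. We use a maximum principle.

\begin{lem}\label{lem:key}
If $F\in\CU$, then $\emp\preceq[1,0]$, and
$\delta_{(\ell,a,b)}\preceq\delta_{(\ell+1,a,b)}$ for $1\le\ell<B$.
\end{lem}
\begin{proof}
Fix a schedule bounded by $C$, a horizon $T$ and a level $j\ge1$. For
$0\le t\le T$, let $v_\ell(t,b)$ be the probability that $Q(T)\ge j$ if at time
$t$ there are $\ell\ge1$ jobs and the remaining size is $b$. Let $V_0(t)$ be the
same probability for a server that is empty at time $t$. For $\ell\ge1$ put
\[
V_\ell(t)=\int v_\ell(t,b)F(db),\qquad g_\ell=V_\ell-V_{\ell-1}.
\]
Let $Y$ be the birth-death chain on the positive queue lengths with rates
$\lambda_\ell(\cdot)$ and $\gamma_\ell(\cdot)$, without service completions.
With $Y(t)=\ell$ we have
\begin{equation}\label{eq:first}
v_\ell(t,b)=
\begin{cases}
P[Y(T)\ge j], & b>T-t,\\
E\big[V_{Y(t+b)-1}(t+b)\big], & b\le T-t.
\end{cases}
\end{equation}
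Copies of $Y$ that are driven by the same clock stay ordered. By
\eqref{eq:first} it therefore suffices to prove that $g_\ell\ge0$ for all
$\ell$.

The function $V_0$ is Lipschitz, with $V_0'=-\lambda_0g_1$ almost everywhere.
The function $V_1$ is continuous by \eqref{eq:first}. Indeed, after the
substitution $s=t+b$, this follows from the continuity of translations of $f$
in $L^1$ and the continuity of the transition probabilities of $Y$ in the
starting time. Hence $g_1$ is continuous.

Choose $c>C$ such that $\int(1+2Cb)e^{-cb}F(db)\le1/2$. Suppose that
\[
M=\sup\{-e^{ct}g_\ell(t):\ell\ge1,\ 0\le t\le T\}>0 .
\]

\emph{The supremum is attained at $\ell=1$.} Let $\ell\ge2$, and let $Y\ge Y'$
be copies of the chain started at time $t$ in $\ell$ and $\ell-1$. Then
$E[Y(t+b)-Y'(t+b)]\le1+2Cb$. By \eqref{eq:first},
\[
g_\ell(t)\ge\int_0^{T-t}E\Big[\sum_{k=Y'(t+b)}^{Y(t+b)-1}g_k(t+b)\Big]F(db)
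\ge-\tfrac12Me^{-ct}.
\]
So $M=-e^{ct}g_1(t)$ for some $t$, which we now fix. We have $t<T$ because
$g_1(T)\ge0$. With $\delta=-g_1(t)>0$,
\begin{equation}\label{eq:min}
g_k(t+y)\ge-\delta e^{-cy}\ge-\delta\qquad(k\ge1,\ 0\le y\le T-t).
\end{equation}

\emph{A renewal equation.} Start $Y$ at $Y(t)=1$. For $t\le s\le T$ put
$w(s)=E[V_{Y(s)}(s)]$ and $q(s)=E[g_{Y(s)}(s)]$. Then \eqref{eq:first} and the
Markov property of $Y$ give
\[
w(s)=\bar F(T-s)w(T)+\int_0^{T-s}\big(w(s+b)-q(s+b)\big)F(db).
\]
This is a renewal equation for the bounded function $w-w(T)$. Its solution is
\begin{equation}\label{eq:ren}
w(s)=w(T)-\int_0^{T-s}q(s+y)u(y)\,dy .
\end{equation}

\emph{Use of concavity.} For small $\epsilon>0$, equation \eqref{eq:ren} yields
\[
w(t+\epsilon)-w(t)=\int_0^\epsilon q(t+y)u(y)dy
-\int_\epsilon^{T-t}q(t+y)\big(u(y-\epsilon)-u(y)\big)dy .
\]
The weight $u(y-\epsilon)-u(y)$ is non-negative, and its integral is at most
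$U(\epsilon)$. Since $q\ge-\delta$ by \eqref{eq:min},
\[
w(t+\epsilon)-w(t)\le\int_0^\epsilon\big(q(t+y)+\delta\big)u(y)\,dy .
\]
Let $D(\epsilon)=\max_{0\le y\le\epsilon}(g_1(t+y)+\delta)\ge0$. We have
$P[Y(t+y)\ne1]\le Cy$ and $|g_k|\le1$, so $q(t+y)\le g_1(t+y)+2Cy$. Therefore
\[
w(t+\epsilon)-w(t)\le U(\epsilon)\big(D(\epsilon)+2C\epsilon\big).
\]
Further, $w(t)=V_1(t)$, and \eqref{eq:min} gives
\[
w(t+\epsilon)\ge V_1(t+\epsilon)-\delta E[Y(t+\epsilon)-1]
\ge V_1(t+\epsilon)-\delta C\epsilon .
\]
Finally, $V_0$ is non-decreasing near $t$, because $g_1<0$ there. Combining
these facts,
\[
g_1(t+\epsilon)+\delta\le V_1(t+\epsilon)-V_1(t)
\le\delta C\epsilon+U(\epsilon)\big(D(\epsilon)+2C\epsilon\big).
\]
The right-hand side is non-decreasing in $\epsilon$, so it also bounds
$D(\epsilon)$. As $U(\epsilon)\to0$, we get
$\limsup_{\epsilon\to0}D(\epsilon)/\epsilon\le\delta C$. But \eqref{eq:min}
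gives $D(\epsilon)\ge\delta(1-e^{-c\epsilon})$. This contradicts $c>C$.
\end{proof}

\begin{prop}\label{prop:linear}
If $F\in\CU$, then statement (b) holds, and $\emp\preceq x$ for every regular
state $x$.
\end{prop}
\begin{proof}
Let $\theta\le\tilde\theta$. Consider a server started in $\tilde x(0)$ that
uses $\tilde\theta$ at the first $n$ rings of the clock and $\theta$ at all
later rings. Replacing $n$ by $n+1$ either leaves the outcome of ring $n+1$
unchanged or adds one job to it. By Lemma~\ref{lem:key} and the strong Markov
property, the tail vector at time $t$ is non-decreasing in $n$. For $n=0$ it is
at least $h(t)$, because $x(0)\preceq\tilde x(0)$. As $n\to\infty$ it tends to
$\tilde h(t)$. Hence $h(t)\le\tilde h(t)$ for all $t$. Applying this to
$\theta$ and $\tilde\theta$ on $[0,t]$, followed by an arbitrary common
schedule, gives $x(t)\preceq\tilde x(t)$.

For the second claim, run $\emp\preceq[1,0]$ for a time $a$ with all rates
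zero. We obtain $\emp\preceq F(a)\emp+\bar F(a)[1,a]$, so $\emp\preceq[1,a]$ by
linearity. Lemma~\ref{lem:key} gives $[1,a]\preceq[\ell,a]$, and the claim
follows by taking mixtures.
\end{proof}

The next proposition passes from schedules to models. We state it with
inequalities, as this is needed in Section~\ref{sec:proof2}.

\begin{prop}\label{prop:comp}
Let $F\in\CU$ and let $\Theta$ be cooperative. Suppose that two flows have
schedules $\theta(t)\le\Theta(h(t))$ and
$\tilde\theta(t)\ge\Theta(\tilde h(t))$. If $x(0)\preceq\tilde x(0)$, then
$x(t)\preceq\tilde x(t)$ for all $t$.
\end{prop}
\begin{proof}
Let $e(t)=\sup_\ell(h_\ell(t)-\tilde h_\ell(t))^+$. Let
$\theta\wedge\tilde\theta$ be the infimum in the order on rate vectors. Since
$\theta\le\Theta(h\vee\tilde h)$ and
$|\Theta(h\vee\tilde h)-\Theta(\tilde h)|\le Le$, we have
$|\theta-\theta\wedge\tilde\theta|\le Le$. By
Proposition~\ref{prop:linear}, the flow from $x(0)$ with schedule
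$\theta\wedge\tilde\theta$ has tail vectors at most $\tilde h(t)$. So
\eqref{eq:lip} gives $e(t)\le2L\int_0^te(s)ds$, and $e=0$ by Gronwall's lemma.
Hence $\theta\le\tilde\theta$, and Proposition~\ref{prop:linear} applies.
\end{proof}

Lemma~\ref{lem:key} and the two propositions show that (a) implies (b), (c) and
(e). We now close the cycle.

\begin{prop}
Each of (b), (c) and (e) implies (d), and (d) implies (a).
\end{prop}
\begin{proof}
Assume (b) and take $d=B=1$. Start from $\emp$ and compare the constant arrival
rate $\lambda$ with the rate that is $0$ before time $s$ and $\lambda$
afterwards. This gives $h_1(t)\le h_1(t+s)$, which is (d).

Assume (c). The trajectory started empty is regular, so $x(0)$ lies below
$x(s)$. Hence $x(t)$ lies below $x(t+s)$, which gives (d).

Assume (e). By \eqref{eq:lip} and Gronwall's lemma it also holds for
$\lambda=0$. Apply it with $\lambda=0$ to the state
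$\frac12\emp+\frac12[n,0]$. A server that starts with at most one job never
holds two. A server that starts with $n$ jobs keeps at least two throughout
$[0,t]$, with probability tending to one as $n\to\infty$. In both trajectories,
therefore, $h_2\to1/2$ locally uniformly in time. In the limit the servers of
the first kind behave as a server with $B=1$ and arrival rate $\rho=r/2$. Let
$p_0(t)$ and $p_1(t)$ be the probabilities that such a server is busy at time
$t$ when it starts in $\emp$ and in $[1,0]$. Then (e) gives $p_1\ge p_0$. As
$p_0(t)=\int_0^t\rho e^{-\rho(t-s)}p_1(s)ds$, we have
$p_0'=\rho(p_1-p_0)\ge0$ almost everywhere. This is (d) with $d=B=1$.

Assume (d). The expected number of jobs accepted by time $t$ is
\[
A_\lambda(t)=\lambda\int_0^t(1-h_B(s)^d)\,ds,
\]
which is concave in $t$. Let $R$ be the renewal counting process of the
successive job sizes, and let $I(t)$ be the idle time in $[0,t]$. Then also
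\[
A_\lambda(t)=E[Q(t)]+E[R(t-I(t))]\le B+U(t).
\]
It follows that $\int_0^t(1-h_B(s))ds\le(B+U(t))/\lambda$. Fix $t>0$ and let
$\lambda\to\infty$ in the given set. Then $E[I(t)]\to0$, and $h_B(t)\to1$
because $h_B$ is non-decreasing. Since $I(t)>0$ almost surely, dominated
convergence gives $A_\lambda(t)\to B+U(t-)$. So $U(t-)$ is concave on
$(0,\infty)$. It is then continuous and equal to $U(t)$. As $U(0)=U(0+)=0$,
this proves (a).
\end{proof}

\section{Proof of Theorem \ref{th:global}}\label{sec:proof2}

The assumptions of Theorem~\ref{th:global} are in force throughout this
section. We first bound all trajectories from below by a fixed point. We then
show that closeness of the single coordinate $h_1$ forces closeness of the
entire state. We begin with conservation of work.

\begin{lem}\label{lem:work}
Every flow satisfies
\[
\limsup_{T\to\infty}\frac1T\int_0^T
\Big(h_1(t)-E\big[\lambda_{Q(t)}(t)-\gamma_{Q(t)}(t)\big]\Big)dt\le0 .
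\]
\end{lem}
\begin{proof}
Condition on the initial configuration, with $\ell$ jobs and remaining size
$b$ (both zero if the server is empty). Let $S$ be the number of services that
start in $(0,T]$. By Wald's identity the expected busy time in $[0,T]$ is at
most $b+E[S]$. Moreover, $S$ is at most $\ell$ plus the number of jobs gained
minus the number of waiting jobs lost. The conditional time average is thus at
most $\min((b+\ell)/T,1+C)$, where $C$ bounds the rates. Dominated convergence
completes the proof.
\end{proof}

Let $G_T(h)$ be the tail vector at time $T$ of a server that starts empty and
has the constant rates $\Theta(h)$. By Proposition~\ref{prop:linear}, $G_T(h)$
is non-decreasing in $h$ and in $T$. It is continuous in $h$ under pointwise
convergence, since the clock rings finitely often before $T$. The map
$G=\sup_TG_T$ is monotone on the complete lattice $\HH$. By Tarski's theorem it
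has a fixed point $h^*$ such that $h^*\le h$ whenever $G(h)\le h$.

Write $\theta^*=\Theta(h^*)$ and $\beta=\lambda_0(h^*)(1-h_1^*)$. Let $Z(y)$ be
the configuration at time $y$ of a server that starts in $[1,0]$ and has rates
$\theta^*$. Let $\tau$ be the time at which it first empties.

\begin{prop}\label{prop:lower}
The model has a fixed point $\pi$ with tail vector $h^*$, and
$\Lambda(h^*)=h_1^*$. If $\beta=0$, then $\pi=\emp$. Otherwise
$E[\tau]<\infty$ and
\begin{equation}\label{eq:pi}
\pi=(1-h_1^*)\emp+\beta\int_0^\infty P[Z(y)\in\cdot\,,\ \tau>y]\,dy .
\end{equation}
Every trajectory satisfies
\begin{equation}\label{eq:lower}
\sup_\ell(h^*_\ell-h_\ell(t))^+\to0,\qquad
\limsup_{t\to\infty}\Lambda(h(t))\le h_1^*,\qquad
\frac1T\int_0^T|h_1(t)-h_1^*|\,dt\to0 .
\end{equation}
\end{prop}
\begin{proof}
Take any trajectory. Put $\underline h(t)=\inf_{s\ge t}h(s)$, which increases
pointwise to a limit $\underline h$. After time $t$ the schedule is at least
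$\Theta(\underline h(t))$. So \eqref{eq:reg} and
Proposition~\ref{prop:linear} give
\[
h(t+T)\ge(1-\epsilon_t)G_T(\underline h(t)).
\]
Letting $t\to\infty$ and then $T\to\infty$ yields
$\underline h\ge G(\underline h)$. Hence $\underline h\ge h^*$.

If $\lambda_0(h^*)=0$, then $h^*=G(h^*)=0$. In that case $\pi=\emp$ is a fixed
point and $\Lambda(h^*)=0$. Assume now that $\lambda_0(h^*)>0$. The server with
rates $\theta^*$ regenerates whenever it empties, and its long-run fraction of
busy time is the first entry of $G(h^*)=h^*$. If $\Lambda(0)<1$, then
Lemma~\ref{lem:work} and Assumption~\ref{ass:net} give
$h_1^*\le\underline h_1\le\Lambda(0)<1$, so $E[\tau]<\infty$. If $B<\infty$,
then from any start of service the busy period ends within $B$ services with
probability at least $E[e^{-2CX}]^B$, since it does so if the clock stays
silent. So $E[\tau]<\infty$ by Wald's identity.

In both cases the cycle formula for regenerative processes shows that
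$h_1^*<1$ and that \eqref{eq:pi} is the stationary law of this server. Its tail
vector is $G(h^*)=h^*$, so it is a fixed point of the model. By Wald's
identity, $E[\tau]$ equals the expected net number of jobs received in a cycle.
Dividing by the mean cycle length gives $h_1^*=\Lambda(h^*)$.

The first claim in \eqref{eq:lower} holds because $\underline h\ge h^*$ and
$h^*$ is proper. By Assumption~\ref{ass:net},
$\Lambda(h(t))\le\Lambda(h(t)\wedge h^*)$. The right-hand side tends to
$\Lambda(h^*)$, since the rates converge uniformly and the queue length
distributions converge in total variation. This is the second claim.
Lemma~\ref{lem:work} now shows that the time average of $h_1$ has upper limit
at most $h_1^*$. Together with $\liminf h_1(t)\ge h_1^*$, this gives the third
claim.
\end{proof}

\begin{lem}\label{lem:rigid}
Let $x^n(\cdot)$ be trajectories and let $t_n\to\infty$. Suppose that for every
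$R>0$
\begin{enumerate}
\item[(i)] $\sup_{|s|\le R}\sup_\ell(h^*_\ell-h^n_\ell(t_n+s))^+\to0$, and
\item[(ii)] $|h^n_1(t_n)-h_1^*|+\int_{-R}^R|h_1^n(t_n+s)-h_1^*|\,ds\to0$.
\end{enumerate}
Then $\|x^n(t_n)-\pi\|\to0$.
\end{lem}
\begin{proof}
If $\beta=0$, this follows from (ii). Let $\beta>0$, and shift time so that
$t_n=0$. Put $\theta^n(s)=\Theta(h^n(s)\vee h^*)\ge\theta^*$. By (i), the
difference between $\theta^n$ and the schedule of $x^n$ tends to zero locally
uniformly.

Let $Z^n_s(y)$ be a server that starts in $[1,0]$ and has schedule
$\theta^n(s+y)$, and let $\tau^n_s$ be the time at which it first empties. We
drive it by the same clock and job sizes as $Z$. Until time $\tau$ it has the
same job in service as $Z$ and at least as many jobs, so $\tau^n_s\ge\tau$. Let
$E^n_s$ be the event that the two queue lengths differ at some time before
$\tau$. We will show that $E^n_s$ is unlikely on average over $s$.

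In $x^n$, busy periods start at rate $\lambda_0(h^n(s))(1-h_1^n(s))$. Decompose
according to the start of the current busy period and use (i) and (ii). For
fixed $R$ we get
\begin{equation}\label{eq:last}
x^n(t)(A)\ge\beta\int_0^RP[Z^n_{t-y}(y)\in A,\ \tau^n_{t-y}>y]\,dy-o(1),
\end{equation}
uniformly over sets $A$ of non-empty configurations and over bounded sets of
$t$. Take for $A$ all non-empty configurations and subtract
$h_1^*=\beta E[\tau]$:
\[
\beta\int_0^RP[\tau\le y<\tau^n_{t-y}]\,dy
\le h_1^n(t)-h_1^*+\beta E[(\tau-R)^+]+o(1).
\]
Fix $R_0\le R$ and integrate over $|t|\le R_0$. Let $n\to\infty$ and then
$R\to\infty$. This gives
\begin{equation}\label{eq:excess}
\int_{-R_0}^0\int_0^{R_0}P[\tau\le y<\tau^n_s]\,dy\,ds\to0
\qquad\text{for every }R_0 .
\end{equation}

For an integer $m\ge1$, let $\eta_m$ be the probability that $\tau>m$ or that
$Z$ holds more than $m$ jobs at some time before $\tau$. Then $\eta_m\to0$.
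With probability at least $P[E^n_s]-\eta_m$, the first difference occurs at a
time $\sigma<\tau$ with $\sigma\le m$, at which $Z$ has $\ell\le m$ jobs and
remaining size at most $m$. Given the past at $\sigma$, consider the event that
the next $\ell-1$ job sizes are at most $m$, the following one exceeds $1/2$,
and the clock is silent for a time $m^2$. Its probability is at least
\[
c_m=F(m)^m\,\bar F(1/2)\,e^{-2Cm^2}>0 .
\]
On this event $\tau\le m+m^2$ and $\tau^n_s\ge\tau+1/2$. For
$R_0\ge m+m^2+1$, the inner integral in \eqref{eq:excess} is thus at least
$\frac12c_m(P[E^n_s]-\eta_m)$. As $m$ is arbitrary,
$\int_{-R}^0P[E^n_s]ds\to0$ for every $R$.

Outside $E^n_s$ the two busy periods coincide. So \eqref{eq:last} with $t=0$
and \eqref{eq:pi} give
\[
x^n(0)(A)\ge\pi(A)-\beta E[(\tau-R)^+]-o(1),
\]
uniformly in $A$. The mass of $\emptyset$ converges by (ii). Letting
$R\to\infty$ completes the proof.
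\end{proof}

It remains to improve the convergence of $h_1$ in \eqref{eq:lower} from
convergence on average to ordinary convergence.

\begin{prop}\label{prop:upper}
Every trajectory satisfies $h_1(t)\to h_1^*$.
\end{prop}
\begin{proof}
By \eqref{eq:lower} we can choose $t_n\ge n$ such that the expression in (ii)
with $R=n$ is at most $1/n$. By Lemma~\ref{lem:rigid}, for every $\epsilon>0$
there is then a time $t_0$ with $\|x(t_0)-\pi\|\le\epsilon$.

Define the cooperative model $\Theta^\epsilon(h)=\Theta(h^\epsilon)$, where
$h^\epsilon_\ell=\min(h_\ell+\epsilon,1)$ for $1\le\ell\le B$. Let
$\tilde x(t)$ be its trajectory from $\pi$. Let $x'(t)$ be the flow from $\pi$
with schedule $\Theta(h(t_0+t))$. By \eqref{eq:lip},
$\|x'(t)-x(t_0+t)\|\le\epsilon$, so this schedule is at most
$\Theta^\epsilon(h'(t))$. Proposition~\ref{prop:comp}, applied to
$\Theta^\epsilon$, gives $x'(t)\preceq\tilde x(t)$. Hence
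\[
h_1(t_0+t)\le\tilde h_1(t)+\epsilon .
\]
The constant flow $\pi$ has schedule $\Theta(h^*)\le\Theta^\epsilon(h^*)$. The
same proposition gives $\pi\preceq\tilde x(s)$, and then
$\tilde x(t)\preceq\tilde x(t+s)$. So $\tilde h(t)\ge h^*$, and $\tilde h_1$ is
non-decreasing. The net rate at which $\tilde x$ receives jobs is at most
\[
\Lambda(\tilde h(t))+2L\epsilon\le\Lambda(h^*)+2L\epsilon=h_1^*+2L\epsilon .
\]
By Lemma~\ref{lem:work} and monotonicity in time,
$\tilde h_1(t)\le h_1^*+2L\epsilon$ for all $t$. Thus
$\limsup h_1(t)\le h_1^*+(2L+1)\epsilon$ for every $\epsilon>0$. The matching
lower bound is in \eqref{eq:lower}.
\end{proof}

By \eqref{eq:lower} and Proposition~\ref{prop:upper}, Lemma~\ref{lem:rigid}
applies to every trajectory along every sequence $t_n\to\infty$. Hence
$\|x(t)-\pi\|\to0$. In particular $\pi$ is the only fixed point, and
Theorem~\ref{th:global} is proved.

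\section{Conclusions}\label{sec:concl}

For FCFS servers under cooperative policies that observe only queue lengths,
the monotonicity method applies exactly when the job sizes have a concave
renewal function. On this class it gives global attraction and convergence of
the stationary measures, with no moment condition beyond a finite mean.

We have shown that concavity is necessary for monotonicity. We make no such
claim for global attraction, and a particular policy at a particular load may
be monotone outside $\CU$. Our proofs also give no rate of convergence. It
would be interesting to find the corresponding class for servers that process
several jobs at once.

\appendix

\section{Proof of Proposition \ref{prop:shape}}\label{app:shape}

The density $f$ is piecewise continuously differentiable. Since $u=f+f*u$, the
renewal density $u$ has the same jumps as $f$ and is absolutely continuous
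between them. It equals $1$ on $[0,1)$. At $t=1$ it drops by
$J=e^{-1}(1-\epsilon\psi(1))$, and at $t=2$ it drops by $f(2-)-f(2)\ge0$.

On $(1,2)$, differentiation shows that $\zeta=-u'$ satisfies
\[
\zeta(t)=Jf(t-1)-f(t)-f'(t)+\int_1^tf(t-y)\zeta(y)\,dy .
\]
Here $f(t-1)\ge e^{-1}$, while $f(t)$ and $f'(t)$ are $O(\epsilon)$. For small
$\epsilon$ this Volterra equation has a non-negative forcing term and a bounded
non-negative kernel. So $\zeta\ge0$ on $(1,2)$.

Let $c=\epsilon\min\psi\le1$ and $k=f-c\bar F$. Then $k\ge0$, and $k=0$ on
$[2,\infty)$. From $u=f+f*u$ and $1=\bar F+\bar F*u$ we obtain $u=c+k+k*u$. For
$t>2$ this gives
\[
\zeta(t)=\int_{(0,2]}k(t-y)\,(-du)(y)+\int_2^tk(t-y)\zeta(y)\,dy .
\]
The forcing term and the kernel are again non-negative. So $\zeta\ge0$ on
$(2,\infty)$, and $u$ is non-increasing. \qed

\section{Proof of Corollary \ref{cor:stat}}\label{app:stat}

The empty system can be reached from every configuration. The stationary
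measure is therefore unique, and hence exchangeable. Given all queue lengths
and ages, the remaining sizes are independent and distributed as in the states
$[\ell,a]$, by the argument for \eqref{eq:reg}. Sample the lengths $\ell_i$ and
ages $a_i$ from the stationary measure. Let $x^N(t)$ be the trajectory that
starts in the random regular state $\frac1N\sum_i[\ell_i,a_i]$, where an idle
server contributes $\emp$.

We first show, by the interaction graph argument of \cite{gm,blp}, that for
fixed $k$ and $T$
\begin{equation}\label{eq:chaos}
\sup_{t\le T}\big\|\Pi^N_k-E[x^N(t)^{\otimes k}]\big\|\to0 .
\end{equation}
Run the stationary system and go back from time $t$ to time $0$. Starting with
servers $1,\ldots,k$, collect every event that involves a server already
collected, together with its other servers. The number of collected servers is
dominated by a branching process in which each individual has $d-1$ children at
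rate $\nu d$. This bound does not depend on $N$. With probability $1-o(1)$,
uniformly in $t\le T$, no server is met twice and the exploration can be
coupled to coincide with $k$ independent trees of this branching process.

By exchangeability, the initial lengths and ages of the collected servers are a
sample without replacement from the $N$ initial values. With probability
$1-o(1)$ their configurations can be coupled to independent samples from
$x^N(0)$. In a tree, the root takes part in events at rate $\nu$ in each of the
$d$ positions. Its partners at time $s$ are independent of its past and of each
other, and they have the same law as the root at that time. Given $x^N(0)$, the
law of the root is therefore a trajectory, and by uniqueness it is $x^N$. This
proves \eqref{eq:chaos}.

Let $\chi(\ell_1,\ldots,\ell_d)$ be $\nu$ times the expected net number of jobs
that the rule adds to a tuple with these lengths. The integral of $\chi$ with
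respect to $x^{\otimes d}$ is $\Lambda(h)$. Its integral with respect to
$\Pi^N_d$ is the stationary net rate at which one server receives jobs. The
proof of Lemma~\ref{lem:work} applies to a server of the finite system, and
shows that this rate is at least the probability that the server is busy. By
\eqref{eq:chaos},
\[
E[h_1^N(t)]\le E[\Lambda(h^N(t))]+o(1),
\]
locally uniformly in $t$.

Let $h^0(t)$ be the tail vector of the trajectory started empty.
Propositions~\ref{prop:linear} and~\ref{prop:comp} give $h^N(t)\ge h^0(t)$.
With Assumption~\ref{ass:net} we obtain
\[
E|h_1^N(t)-h_1^0(t)|\le\Lambda(h^0(t))-h_1^0(t)+o(1).
\]
By \eqref{eq:lower} and Proposition~\ref{prop:upper}, $h_1^0(t)\to h_1^*$ and
$\limsup_{t\to\infty}(\Lambda(h^0(t))-h_1^0(t))\le0$.

Choose $t_N\to\infty$ so slowly that the $o(1)$ term above and the distance in
\eqref{eq:chaos} tend to zero uniformly on $[0,2t_N]$. Then condition (i) of
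Lemma~\ref{lem:rigid} holds surely, because $h^N\ge h^0$, and condition (ii)
holds in mean. Place the $x^N$ on one probability space. Every subsequence has
a further subsequence along which (ii) holds almost surely for all $R$. By
Lemma~\ref{lem:rigid}, $\|x^N(t_N)-\pi\|\to0$ in probability. Finally,
\[
\|\Pi^N_k-\pi^{\otimes k}\|\le
\big\|\Pi^N_k-E[x^N(t_N)^{\otimes k}]\big\|+k\,E\|x^N(t_N)-\pi\|,
\]
and both terms tend to zero. \qed

\end{document}
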